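\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\hS}{{\hat{S}}}
\newcommand{\mindeg}{\mathop{\mathrm{mindeg}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}

\title{\Large \bf Resilient System Design at Minimal Degree $(1+o(1))\,m\ln(m+N/m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that loses part of its control authority can stay safe only if its control inputs have been suitably divided among the possible actions of the adversary. Buci\'{c}, Ornik, and Topcu proved that, for driftless lattice dynamics and $m$ adversarial actions, a suitable partition exists whenever some $N$ safe states, including the initial one, induce a graph of minimal outgoing degree at least $m\ln(mN)$. Known results on hypergraph coloring reduce this degree to $(1+o(1))\,m\ln N$. We show that, for $2\leq m\leq N$ and $N\to\infty$, degree $(1+o(1))\,\mu\ln(m+N/m)$ suffices, where $\mu=1/\ln\frac{m}{m-1}<m$. We also show that this is asymptotically optimal whenever $N\geq 4m\ln^3m$. For $N=m^\alpha$, with $\alpha>1$ fixed and $m\to\infty$, the optimal coefficient of $m\ln m$ is thus $\max(1,\alpha-1)$, while the earlier bounds give $\alpha+1$ and $\alpha$. The gain comes from letting the controller avoid a vanishing fraction of the states. Under our degree condition, a randomized algorithm finds the partition and a safe policy in expected linear time.
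\end{abstract}

\section{Introduction}

A controller may have to share authority over a system with a faulty component, an attacker, or a user. In each case, the other party decides at every time step which group of control inputs is available, and the controller chooses only within that group. The designer must therefore divide the inputs into groups so that safety can be maintained under every sequence of such decisions. It is natural to ask how much freedom of motion guarantees that this can be done.

Buci\'{c}, Ornik, and Topcu \cite{BOT} formalized this question for driftless dynamics on the integer lattice. Their main result \cite[Theorem 2]{BOT} provides a safe design with $m$ groups whenever there is a set of $N$ safe states, containing the initial state, in which each state has at least
\begin{equation}
\label{old}
m\ln(mN)
\end{equation}
inputs leading back into the set.

Their proof treats the usable inputs at each state as an edge of a hypergraph, and finds a {\em panchromatic} coloring, i.e., one in which every edge receives all $m$ colors. Stronger results on such colorings are available. A theorem of Bollob\'{a}s, Pritchard, Rothvo{\ss}, and Scott \cite[Theorem 1]{BPRS} allows \eqref{old} to be replaced by $m(\ln N+O(\ln\ln N))$. Cherkashin \cite{Che} and, for small $m$, Akhmejanova and Balogh \cite{AB} give more precise estimates. For large $m$ this route is essentially exhausted: if $d<m^2$ and $d/m$ is large, some $d$-uniform hypergraph with $O((d/m)^2\ln(d/m)e^{d/m})$ edges has no panchromatic coloring \cite{Che}.

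We go below this barrier by using the fact that a controller need not be able to continue from states that it never visits. Avoiding a state is not free, since its predecessors lose moves and may have to be avoided in turn. Our main task is to stop this cascade. For $m\geq 2$ and $N\geq m$, write
\begin{equation}
\label{param}
\mu=\frac{1}{\ln\frac{m}{m-1}},\qquad L=\ln\left(m+\frac{N}{m}\right).
\end{equation}
We prove that degree $\mu(L+100\sqrt{\ln m}\,\ln L)$ guarantees a safe design. If $N\geq 4m\ln^3m$, we also prove that degree $\mu(L-C\ln L)$ does not, for an absolute constant $C$. For $N=m^\alpha$, with $\alpha>1$ fixed and $m\to\infty$, the coefficients of $m\ln m$ compare as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Condition \eqref{old} & $\alpha+1$\\
Panchromatic coloring \cite{BPRS} & $\alpha$\\
This paper (optimal) & $\max(1,\alpha-1)$\\
\hline
\end{tabular}
\end{center}
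More generally, if $N\geq m^2$ and $\ln m/(\ln\ln N)^2\to\infty$, our condition lies below $\mu\ln N$ by $(1-o(1))\,m\ln m$. The improvement is asymptotic and concerns large $m$. For small $m$, the earlier sufficient conditions are better.

Section \ref{problem} states the design problem, and Section \ref{graph} recalls its graph form. Section \ref{conditions} proves the new sufficient condition, and Section \ref{algo} turns the proof into an algorithm. Section \ref{examples} constructs two families of systems that give the lower bound.

\textbf{Notation.} We write $[m]=\{1,\ldots,m\}$, $\ZZ_M$ for the integers modulo $M$, and $x+B=\{x+u\mid u\in B\}$. The least outgoing degree in a directed graph $G$ is $\mindeg(G)$. The symbols $\mu$ and $L$ always refer to \eqref{param}, so $m-1<\mu<m$ and $L\geq\ln 3>1$. All implied constants are absolute. We use the Chernoff and Hoeffding bounds in their standard forms \cite[Chapter 2]{JLR}.

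\section{Problem Statement}
\label{problem}

Let $\cU\subseteq\ZZ^n$ be a finite set of inputs, $S\subseteq\ZZ^n$ a safe set, and $x(0)\in S$. The state evolves by
$$x(t+1)=x(t)+u(t),\qquad u(t)\in\cU.$$
Before the run, the designer partitions $\cU$ into sets $U(1),\ldots,U(m)$. At time $t$ the adversary announces $j(t)\in[m]$. The controller, knowing $j(0),\ldots,j(t)$, then picks $u(t)\in U(j(t))$. The following problem was posed in \cite{BOT}.

{\em Free partition control problem (FPCP):} Are there a partition and a control policy under which $x(t)\in S$ for all $t\geq0$, whatever the adversary announces?

\section{Graph Labeling Problem}
\label{graph}

For $\hS\subseteq S$, let $G_\hS=(\hS,E_\hS)$ be the directed graph with an edge $(x,y)$ whenever $y-x\in\cU$. Given a set $I$ and a labeling $l:\cU\to[m]$, call the pair $(I,l)$ {\em good} if $x(0)\in I\subseteq S$ and, for all $x\in I$ and $j\in[m]$, some $u\in\cU$ satisfies $l(u)=j$ and $x+u\in I$. The next statement rephrases \cite[Theorem 1]{BOT}.

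\begin{proposition}
\label{equiv}
The FPCP is solvable if and only if a good pair exists.
\end{proposition}
\begin{proof}
Given a solution, label each input by the index of its part, and let $I$ consist of all states that occur in some run. This pair is good. Given a good pair, take $U(j)=l^{-1}(j)$ and always apply an available input that keeps the state in $I$.
\end{proof}

Let $\tau(m,N)$ be the least integer $d$ such that the FPCP with $m$ parts is solvable, in any dimension, whenever some $\hS$ satisfies $x(0)\in\hS\subseteq S$, $|\hS|\leq N$, and $\mindeg(G_\hS)\geq d$. The earlier bounds on $\tau(m,N)$ all take $I=\hS$. We will choose $I$ after seeing the labeling.

\section{Conditions for a Good Labeling}
\label{conditions}

We need a standard negative association inequality \cite{DR}, whose short proof we include.

\begin{proposition}
\label{na}
Let $c:\cU\to[M]$ be uniformly random. For $j\in J\subseteq[M]$, let $f_j$ be a positive function of the set $c^{-1}(j)$ that is nonincreasing under inclusion. Then $\EE\prod_{j\in J}f_j\leq\prod_{j\in J}\EE f_j$.
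\end{proposition}
\begin{proof}
For one input $u$ at a time, replace the indicators $\xi_j$ of the events $c(u)=j$ by independent indicators of mean $1/M$. With the indicators of all other inputs fixed, we have $f_j=\alpha_j(1-\gamma_j\xi_j)$ for some $\alpha_j>0$ and $\gamma_j\in[0,1]$. The replacement changes the expectation of $\prod_j(f_j/\alpha_j)$ from $1-\sum_j\gamma_j/M$ to $\prod_j(1-\gamma_j/M)$, which is no smaller. After all replacements, the $f_j$ are independent and have their original distributions.
\end{proof}

Our plan is to label the inputs at random, with slightly more labels than needed, and to avoid the states at which some label is scarce. Labels that are scarce at too many states, or that would start a cascade, are dropped. Dropping surplus labels is an idea used in \cite{Che}. To show that few labels start a cascade, we use a counting argument in which one part of a set confines the rest to a small container, in the spirit of \cite{KW}.

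\begin{theorem}
\label{main}
Let $N\geq m\geq2$. Suppose that $x(0)\in\hS\subseteq S$, $|\hS|\leq N$, and
\begin{equation}
\label{new}
\mindeg(G_\hS)\geq\mu\left(L+100\sqrt{\ln m}\,\ln L\right).
\end{equation}
Then there is a good pair $(I,l)$ with $I\subseteq\hS$ and $|I|\geq(1-1/L)|\hS|$. In particular, the FPCP is solvable.
\end{theorem}
\begin{proof}
Put $A=100\sqrt{\ln m}\,\ln L$ and $d=\lceil\mu(L+A)\rceil$. For each $x\in\hS$, fix a set $F_x\subseteq\cU$ of $d$ inputs such that $\Gamma(x)=x+F_x$ lies in $\hS$.

If $A\geq3\ln m$, the argument of \cite{BOT} applies. For a uniformly random $l:\cU\to[m]$, the probability that some $F_x$ misses some label is at most
$$mN(1-1/m)^d\leq mNe^{-L-A}\leq m^2e^{-A}\leq 1/2.$$
So $(\hS,l)$ is good with probability at least $1/2$.

From now on, assume $A<3\ln m$. Then $L\geq\ln m>1000\ln^2L$. Since $L\geq\ln3$, this forces $L\geq100$ and $m\geq L^{1000}$. Also, $L+A\leq4L$ and $d\leq5mL$. Define
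\begin{equation}
\label{choice}
\begin{gathered}
w=\lceil2\sqrt{\ln m}\,\rceil,\qquad b=me^{-2w},\\
k=\lceil m/L\rceil,\qquad M=m+2k.
\end{gathered}
\end{equation}
As $2\sqrt{\ln m}\leq w\leq2.5\sqrt{\ln m}$ and $\sqrt{\ln m}>30\ln L$, we have
\begin{equation}
\label{sizes}
e^w\geq L^{60},\quad e^{-A}\leq L^{-40w},\quad e^{-w^2/4}\leq1/m.
\end{equation}

{\em Step 1: The random labeling.}
Choose $c:\cU\to[M]$ uniformly at random. We call the labels in $[m+k]$ {\em candidates} and the other $k$ labels {\em spare}. There are at most $2m$ candidates. Let $a_j(x)$ be the number of inputs in $F_x$ with label $j$, and put $q=(1-1/M)^d$. Since $M\leq m(1+3/L)$ and $\mu>m-1$,
$$d/M\geq(L+A)(1-4/L)\geq L+A-16.$$
Hence $q\leq e^{-L}L^{-39w}$ by \eqref{sizes}. The definition of $L$ now gives
\begin{equation}
\label{small}
mq\leq L^{-39w},\qquad Nq\leq mL^{-39w}.
\end{equation}
For every integer $r\geq0$, the binomial distribution of $a_j(x)$ yields
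\begin{equation}
\label{tail}
\Pr(a_j(x)\leq r)\leq q\sum_{i=0}^r\left(\frac{d}{M-1}\right)^i\leq qL^{2r}.
\end{equation}

For a candidate $j$, let
\begin{align*}
W_j&=\{x\in\hS\mid a_j(x)\leq w\},\\
W_j^+&=\{x\in\hS\mid a_j(x)\leq8w\}.
\end{align*}
Call $j$ {\em light} if $|W_j^+|\leq b$, and put
\begin{equation}
\label{defD}
D=\bigcup_{j\textrm{ light}}W_j,\qquad D^+=\bigcup_{j\textrm{ light}}W_j^+.
\end{equation}
The controller will avoid $D$. The larger set $D^+$ is used only in the analysis.

{\em Step 2: Every state has few successors in $D^+$.}
Let $\cE$ be the event that $|D^+\cap\Gamma(x)|\leq me^{-w}$ for all $x\in\hS$. We claim that
\begin{equation}
\label{spread}
\Pr(\cE)\geq1-1/L.
\end{equation}
Fix $x$, and for each candidate $j$ put $X_j=\min(1,|W_j^+\cap\Gamma(x)|/b)$. The minimum has no effect when $j$ is light, so $|D^+\cap\Gamma(x)|\leq b\sum_jX_j$. By \eqref{small} and \eqref{tail},
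$$\sum_j\EE X_j\leq\frac{2m\,d\,qL^{16w}}{b}\leq10L^{1-23w}e^{2w}\leq1.$$
Each $X_j$ is a nonincreasing function of $c^{-1}(j)$, and $e^{X_j}\leq1+2X_j$. Proposition \ref{na} therefore gives $\EE\exp(\sum_jX_j)\leq e^2$. By Markov's inequality, $\sum_jX_j>e^w$ with probability at most $\exp(2-e^w)$. We have $be^w=me^{-w}$, $N\leq e^{2L}$, and $e^w\geq L^{60}$, so a union bound over $x$ proves \eqref{spread}.

{\em Step 3: Avoiding $D$ rarely starts a cascade.}
For $x\in\hS$ and a candidate $j$, call $(x,j)$ {\em trapped} if $j$ is light, $a_j(x)>w$, and $x+u\in D$ for every $u\in F_x$ with label $j$. We claim that
\begin{equation}
\label{trap}
\Pr\left(\cE\textrm{ holds and }(x,j)\textrm{ is trapped}\right)\leq2q/m.
\end{equation}

Fix $(x,j)$ and a labeling $c$ in this event. In this step we indicate the labeling on which each set depends. Let $T=F_x\cap c^{-1}(j)$. For $R\subseteq T$, consider the $k^{|R|}$ labelings $c'$ obtained from $c$ by giving spare labels to the inputs in $R$. They all have the same set $W_j(c')$.

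Suppose first that $R$ is a uniformly random subset of $T$. If $z\in\hS\setminus W_j^+(c)$, then $F_z$ contains at least $8w$ inputs with label $j$ under $c$. Each keeps its label independently with probability at least $1/2$. By Hoeffding's bound,
$$\Pr(z\in W_j(c'))\leq e^{-2(3w)^2/(8w)}\leq e^{-2w}.$$
By Markov's inequality, with probability at least $2/3$,
\begin{equation}
\label{growth}
\left|(\Gamma(x)\cap W_j(c'))\setminus W_j^+(c)\right|\leq3de^{-2w}\leq me^{-w}.
\end{equation}
Also, $|R|\geq|T|/2$ with probability at least $1/2$. We may thus fix a set $R=R(c)$ with both properties. Its size $r$ exceeds $w/2$.

For any labeling $c'$, define
$$Z(c')=\Gamma(x)\cap\Big(W_j(c')\cup\bigcup_{\substack{i\neq j\\ i\textrm{ light under }c'}}W_i(c')\Big).$$
Each of the $k^r$ labelings $c'$ obtained from $c$ and $R(c)$ has the following properties.
\begin{enumerate}
\item[(i)] Under $c'$, we have $a_j(x)=|T|-r\leq r$.
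\item[(ii)] $x+R(c)\subseteq Z(c')$. Indeed, $x+T\subseteq D(c)$, the classes of candidates other than $j$ are unchanged, and $W_j(c)\subseteq W_j(c')$.
\item[(iii)] $|Z(c')|\leq2me^{-w}$. Indeed, $j$ is light under $c$, so $W_j^+(c)\subseteq D^+(c)$. Every element of $Z(c')$ thus lies in $D^+(c)\cap\Gamma(x)$ or is counted in \eqref{growth}.
\end{enumerate}

The labeling $c$ can be recovered from $c'$ and $R(c)$. By (ii) and (iii), a given $c'$ therefore arises from at most $(2me^{-w})^r$ labelings $c$ with $|R(c)|=r$. Count the pairs $(c,c')$ in two ways and use (i). The labelings $c$ in our event with $|R(c)|=r$ then have total probability at most
$$\Pr(a_j(x)\leq r)\left(\frac{2me^{-w}}{k}\right)^r\leq q\left(2L^3e^{-w}\right)^r.$$
By \eqref{sizes}, this is at most $qe^{-wr/2}$. The sum over $r>w/2$ is at most $2qe^{-w^2/4}\leq2q/m$, which proves \eqref{trap}.

{\em Step 4: Selecting $m$ labels.}
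Call a candidate {\em bad} if it is not light or belongs to a trapped pair. By Markov's inequality, \eqref{small}, and \eqref{tail}, the expected number of candidates that are not light is at most
$$2m\,NqL^{16w}/b\leq2mL^{-23w}e^{2w}\leq m/L^2.$$
By \eqref{trap}, the expected number of trapped pairs, counted only when $\cE$ holds, is at most $4Nq\leq m/L^2$. Hence the probability that $\cE$ holds and more than $k$ candidates are bad is at most $2/L$.

Each state lies in $D$ with probability at most $2mqL^{2w}\leq L^{-2}$. So each of the events $x(0)\in D$ and $|D|>|\hS|/L$ has probability at most $1/L$. Together with \eqref{spread}, this shows that, with probability at least $1-5/L\geq1/2$, at least $m$ candidates are not bad, $x(0)\notin D$, and $|D|\leq|\hS|/L$.

In that case, put $I=\hS\setminus D$ and select $m$ candidates that are not bad. Let $j$ be selected and $x\in I$. Since $j$ is light, $W_j\subseteq D$, so $a_j(x)>w$. Since $(x,j)$ is not trapped, some $u\in F_x$ with label $j$ satisfies $x+u\in I$. Rename the selected labels $1,\ldots,m$, and give label $1$ to all remaining inputs. The resulting labeling forms a good pair with $I$.
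\end{proof}

\section{Efficient Labeling Algorithm}
\label{algo}

The relabeling in Step 3 is needed only for the analysis. The construction itself is simple.

\begin{algorithm}
\label{alg}
Choose $A$ and the sets $F_x$ as in the proof of Theorem \ref{main}. If $A\geq3\ln m$, draw uniform labelings $l:\cU\to[m]$ until $(\hS,l)$ is good. Otherwise, take the parameters \eqref{choice} and repeat the following.
\begin{enumerate}
\item Draw $c:\cU\to[M]$ uniformly, compute $D$ from \eqref{defD}, and put $I=\hS\setminus D$.
\item Find the set $J$ of candidates $j$ such that every $x\in I$ has an input $u\in F_x$ with $c(u)=j$ and $x+u\in I$.
\item If $x(0)\in I$ and $|J|\geq m$, keep $m$ labels from $J$, merge all other labels into one of them, and stop.
\end{enumerate}
\end{algorithm}

\begin{proposition}
Under the assumptions of Theorem \ref{main}, Algorithm \ref{alg} finds a good pair and a safe policy in an expected $O(|\cU|+|E_\hS|)$ operations. Here $G_\hS$ is given by adjacency lists that record the input of each edge, and a random draw counts as one operation.
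\end{proposition}
\begin{proof}
The stopping test ensures that the output is good. By the proof of Theorem \ref{main}, each trial succeeds with probability at least $1/2$. A trial needs $|\cU|$ draws, $O(m|\hS|)$ counters, and a bounded number of passes over the edges. Since $d\geq m$, we have $m|\hS|\leq|E_\hS|$. Storing one suitable input for each state and label during the last pass gives the policy.
\end{proof}

\section{Examples}
\label{examples}

We now construct systems of large minimal degree that have no safe design. The first accounts for the term $N/m$ in $L$, and the second for the term $m$. In both, we must exclude every choice of $I$, and not only $I=S$.

\subsection{A Sequence of Checkpoints}

We start from a hypergraph with no panchromatic coloring, obtained by Erd\H{o}s's random construction \cite{Erd} and by replicating vertices as in \cite{BPRS,Che}. We then build a system that must encounter each of its edges in turn.

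\begin{proposition}
\label{large}
If $m\geq2$, $N\geq m^2$, and $L$ is sufficiently large, there is an unsolvable instance of the FPCP in $\ZZ^3$ with $|S|\leq N$ and $\mindeg(G_S)\geq\mu(L-7\ln L)$.
\end{proposition}
\begin{proof}
Put $\lambda=L-7\ln L$, $\beta=\max(1,\lfloor m/L\rfloor)$, and
$$s=\lceil\mu\lambda/\beta\rceil,\qquad d=s\beta,\qquad v=s(\lceil L\rceil+1).$$
Since $m/(2L)\leq\beta\leq\mu$, we have $s=O(L^2)$, $v=O(L^3)$, and $\lambda\leq d/\mu\leq\lambda+1$.

Fix $B\subseteq[v]$ with $|B|\leq v\beta/m$. Then $|B|/(v-s)\leq\rho$, where $\rho=(\beta/m)(1+1/L)$. A uniformly random $s$-subset of $[v]$ therefore avoids $B$ with probability at least $p=(1-\rho)^s$. We have $\rho\leq2/3$ and $0\leq\rho-1/m\leq2/L$. The function $\varphi(y)=-\ln(1-y)/y$ has bounded derivative on $(0,2/3]$, and $\varphi(1/m)=m/\mu$. Hence
\begin{align*}
-\ln p=s\rho\,\varphi(\rho)&=\frac dm\left(1+\frac1L\right)\left(\frac m\mu+O\Big(\frac1L\Big)\right)\\
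&=\lambda+O(1).
\end{align*}
Let $H=\lceil v/p\rceil=O(L^3e^\lambda)$. As $2^v(1-p)^H<1$, there are $s$-sets $E_1,\ldots,E_H\subseteq[v]$ such that every $B$ as above is disjoint from some $E_i$.

For $i\in[H]$, define
\begin{align*}
X_i&=\{2i\}\times\{0\}\times[d],\\
Y_i&=\{2i+1\}\times E_i\times[d+\beta],
\end{align*}
and put $X_{H+1}=X_1$. Let $S$ be the union of these sets, and take $x(0)\in X_1$. Let $\cU=\cU_1\cup\cU_2$, where
\begin{align*}
\cU_1&=\{1\}\times[v]\times[\beta],\\
\cU_2&=\{x-y\mid y\in Y_i,\ x\in X_{i+1},\ i\in[H]\}.
\end{align*}
Since $me^L\leq2N$, for large $L$ we have
$$|S|\leq3Hsd=O(mL^6e^\lambda)=O(N/L)\leq N.$$

Inputs in $\cU_2$ have negative second coordinate. Thus the inputs leading from a state of $X_i$ into $S$ are exactly the $d$ elements of $\{1\}\times E_i\times[\beta]$, and they lead into $Y_i$. Every state of $Y_i$ has edges to all $d$ states of $X_{i+1}$, so $\mindeg(G_S)\geq d\geq\mu\lambda$. For $i<H$, it has no other edges in $G_S$, because every input has first coordinate $1$ or $1-2H$.

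Suppose that $(I,l)$ is good. By induction, $I$ meets every $X_i$, so each set $\{1\}\times E_i\times[\beta]$ carries all $m$ labels. However, some label occurs on at most $v\beta/m$ inputs of $\cU_1$. The set of their second coordinates is disjoint from some $E_i$, a contradiction.
\end{proof}

\subsection{A Dense System with Two Layers}

When $N$ is close to $m$, there is no room for many checkpoints. We instead use translates of a random subset of a cyclic group. Lower bounds of order $m\ln m$ for coloring {\em all} translates of a set go back to Alon, K\v{r}\'{\i}\v{z}, and Ne\v{s}et\v{r}il \cite{AKN}, and Janson's inequality was applied to a closely related covering problem in \cite{BJR}. We need the stronger property that {\em no} $m$ of the translates can be colored panchromatically.

We use Janson's inequality in the following form \cite[Theorem 2.14]{JLR}. Let $R$ be a random subset of a finite set, with elements included independently, and let $C_1,C_2,\ldots$ be finitely many nonempty subsets. Put $\nu=\sum_i\Pr(C_i\subseteq R)$. Let $\Delta$ be the sum of $\Pr(C_i\cup C_j\subseteq R)$ over ordered pairs $(i,j)$ with $C_i\cap C_j\neq\emptyset$, including $i=j$. Then $R$ contains no $C_i$ with probability at most $\exp(-\nu^2/(2\Delta))$.

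\begin{proposition}
\label{dense}
For all sufficiently large $m$, there is an unsolvable instance of the FPCP in $\ZZ^2$ with $|S|\leq3m\ln^3m$ and $\mindeg(G_S)\geq m(\ln m-21\ln\ln m)$.
\end{proposition}
\begin{proof}
Put $\ell=\lceil\ln m\rceil$, $K=\lfloor\ell(\ln m-20\ln\ell)\rfloor$, and
$$M=mK(\ell-3),\quad h=\lfloor m/\ell^8\rfloor,\quad q=(1-1/\ell)^K.$$
For large $m$, we have $8\ell\leq K\leq\ell^2$, $M\leq m\ln^3m\leq e^{2\ell}$, and
\begin{equation}
\label{qlow}
q\geq e^{-K/(\ell-1)}\geq\ell^{20}/(em).
\end{equation}

{\em Step 1: The inputs.}
There is a set $Q\subseteq\ZZ_M$ such that
\begin{enumerate}
\item[(a)] $\big||Q|-M/\ell\big|\leq M/\ell^2$, and
\item[(b)] for every $K$-set $B\subseteq\ZZ_M$, fewer than $K^3$ elements $g$ satisfy $|(g+B)\cap Q|\geq8\ell$.
\end{enumerate}
To see this, include each element in $Q$ independently with probability $1/\ell$. By Chernoff's bound, (a) holds with probability $1-o(1)$. A translate of $B$ meets $g+B$ for at most $K^2$ values of $g$. So if (b) fails, a greedy choice gives $K$ disjoint translates of some $B$, each with at least $8\ell$ elements in $Q$. A fixed translate has this property with probability at most
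$$\binom{K}{8\ell}\ell^{-8\ell}\leq(e/8)^{8\ell}\leq e^{-8\ell}.$$
Hence (b) fails with probability at most $M^{2K}e^{-8\ell K}=o(1)$. Fix $Q$ satisfying (a) and (b).

{\em Step 2: The safe states.}
Let $B_1,\ldots,B_h$ be disjoint $K$-subsets of $Q$, and let $Z\subseteq\ZZ_M$. A {\em collision} is a quadruple $(x,j,x',j')$, with distinct $x,x'\in Z$, such that $x+B_j$ meets $x'+B_{j'}$. Call $(Z,B_1,\ldots,B_h)$ a {\em pattern} if $|Z|=h$ and there are at most $h^4K^2/m$ collisions. We claim that there is a set $P\subseteq\ZZ_M$ such that
\begin{enumerate}
\item[(c)] $|(x+Q)\cap P|\geq(1-1/\ell)|Q|/\ell$ for all $x\in\ZZ_M$, and
\item[(d)] every pattern has $x\in Z$ and $j\in[h]$ with $(x+B_j)\cap P=\emptyset$.
\end{enumerate}
Include each element in $P$ independently with probability $1/\ell$. Since $|Q|/\ell\geq m$, Chernoff's bound shows that (c) fails with probability at most $Me^{-m/(2\ell^2)}=o(1)$.

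For a fixed pattern, apply Janson's inequality to $R=\ZZ_M\setminus P$ and the $h^2$ sets $x+B_j$. Here $\nu=h^2q$. To bound $\Delta$, consider first the pairs with
$$|(x+B_j)\cap(x'+B_{j'})|\geq8\ell.$$
Given $(x,j)$, property (b) with $g=x-x'$ leaves fewer than $K^3$ choices of $x'$. Disjointness of $B_1,\ldots,B_h$ then leaves at most $K$ choices of $j'$. These pairs, which include the diagonal, contribute at most $h^2K^4q$. Every other intersecting pair is a collision and contributes at most $q^2(1-1/\ell)^{-8\ell}\leq e^9q^2$. By \eqref{qlow},
$$\frac{\Delta}{\nu^2}\leq\frac{K^4}{h^2q}+\frac{e^9K^2}{m}=O\left(\frac{1}{h\ell^4}\right).$$
So a fixed pattern violates (d) with probability at most $\exp(-\Omega(h\ell^4))$. There are at most $M^{h+hK}\leq\exp(4h\ell^3)$ patterns, which proves the claim. Fix such a set $P$.

{\em Step 3: The system.}
Identify $\ZZ_M$ with $\{0,\ldots,M-1\}$, and define
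\begin{align*}
X&=\{0\}\times\{0,\ldots,M-1\},\\
Y&=\{1\}\times\{0\leq y<2M\mid y\bmod M\in P\}.
\end{align*}
Let $S=X\cup Y$ and $x(0)=(0,0)$, so that $|S|\leq3M$. Let $\cU$ consist of $\cU_1=\{1\}\times Q$ and all differences $x-y$ with $x\in X$ and $y\in Y$. The successors in $S$ of a state of $Y$ are exactly the $M$ states of $X$. From $X$, only inputs in $\cU_1$ can lead into $S$, and they lead into $Y$. By (a) and (c), every outgoing degree is at least
$$\left(1-\frac1\ell\right)^2\frac{M}{\ell^2}\geq m\left(\frac K\ell-5\right)\geq m(\ln m-21\ln\ln m).$$

Suppose that $(I,l)$ is good. Then $I$ contains a state of $Y$, and hence at least $m$ states of $X$. Let $Z_0\subseteq\ZZ_M$ consist of the second coordinates of $m$ of them.

Regard the restriction of $l$ to $\cU_1$ as a labeling of $Q$. By (a), $|Q|\leq mK(1-1/\ell)$, so at least $m/\ell\geq h$ labels occur at most $K$ times on $Q$. Take the classes of $h$ such labels. As $|Q|\geq hK$, we can enlarge them to disjoint $K$-sets $B_1,\ldots,B_h\subseteq Q$. Since $(I,l)$ is good, $x+B_j$ meets $P$ for all $x\in Z_0$ and $j\in[h]$.

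The set $Z_0$ has at most $mh^2K^2$ collisions, because $x$, $j$, and $j'$ leave at most $K^2$ choices of $x'$. A uniformly random $h$-subset of $Z_0$ retains each collision with probability at most $(h/m)^2$. Some $h$-subset of $Z_0$ therefore forms a pattern with $B_1,\ldots,B_h$. This contradicts (d).
\end{proof}

\subsection{The Degree Threshold}

Together with Theorem \ref{main}, the two examples determine $\tau(m,N)$ asymptotically for $N\geq4m\ln^3m$.

\begin{theorem}
\label{sharp}
There is an absolute constant $C$ such that, for all $m\geq2$ and $N\geq4m\ln^3m$,
$$L-C\ln L\leq\frac{\tau(m,N)}{\mu}\leq L+100\sqrt{\ln m}\,\ln L+1.$$
Consequently, as $N\to\infty$, uniformly over all such $m$,
$$\tau(m,N)=(1+o(1))\,\frac{\ln(m+N/m)}{\ln\frac{m}{m-1}}.$$
\end{theorem}
\begin{proof}
The assumptions imply $N\geq m$, so the upper bound follows from Theorem \ref{main}. Since $\ln L\geq\ln\ln3>0$, a large $C$ makes the lower bound trivial when $L$ is bounded. We may thus assume that $L$ is large. If $N\geq m^2$, we apply Proposition \ref{large}. Otherwise $\ln m\leq L\leq\ln(2m)$, so $m$ is large, and we apply Proposition \ref{dense} together with $\mu<m$. The last assertion follows from $\ln m\leq L$ and $L\geq\frac12\ln N$.
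\end{proof}

\section{Conclusion and Future Work}

For $N\geq4m\ln^3m$, we have determined asymptotically the minimal degree that guarantees a resilient design. When $N$ is a fixed power $m^\alpha$ with $\alpha>1$, this degree is smaller by a constant factor than the one needed to color arbitrary hypergraphs with $N$ edges, although the controller gives up only a vanishing fraction of the states.

Three questions remain. The error terms in Theorem \ref{sharp} differ by a factor of order $\sqrt{\ln m}$, and we do not know whether this factor can be removed from \eqref{new}. Our lower bound does not cover $N<4m\ln^3m$. Finally, the labeling algorithm of \cite{BOT} is deterministic, and it would be useful to have a deterministic counterpart of Algorithm \ref{alg}.

\end{document}
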